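# Do Deep Neural Networks Learn the Right Hidden Layers? Unique Factorization of Deep Ridge Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parhi and Nowak modeled deep ReLU networks of unlimited width as compositions of maps from the Radon-domain spaces $\mathcal R\mathrm{BV}^2$, joined through finite-dimensional linear bottlenecks. We prove that a typical composition of this kind factors in only one way. For every depth and all input and bottleneck dimensions at least two, the output function on any connected open set determines every hidden representation there, up to an invertible affine map. Here "typical" is meant in the sense of Baire category, and the competing network may have arbitrary norm and infinitely many neurons per layer. The output also determines the least architecture that represents it. Consequently, distinct architectures give distinct function spaces, and no amount of depth compensates for lowering the largest bottleneck dimension by one. Finally, solutions of the regularized training problem, fit to noisy samples of such a function, converge layer by layer to its hidden representations.

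## 1. Introduction

A deep network is fit to inputs and outputs alone, yet its hidden layers are routinely interpreted, compared and reused as features of the problem. This raises a basic question: does the function being learned determine the hidden layers that compute it?

The variational framework of Parhi and Nowak [14] makes the question precise without limiting the number of neurons. A network is a composition $f^{(L)}\circ\cdots\circ f^{(1)}$, where $f^{(\ell)}:\mathbb R^{d_{\ell-1}}\to\mathbb R^{d_\ell}$ belongs to the Banach space $\mathcal R\mathrm{BV}^2$ of infinite-width ReLU layers [12, 13]. Penalizing the layer norms yields finite networks with linear bottlenecks, called *deep ridge splines*. Parhi and Nowak observe that a function may have many decompositions, and they name a better understanding of the compositional space as their main open problem.

One might expect decompositions to be far from unique. On a bounded set, a single layer can be any smooth map, so any smooth change of coordinates can be inserted between two smooth layers. We show that this behavior is exceptional. For a typical network, the only freedom is an affine change of coordinates in each bottleneck.

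### 1.1. Contributions

1. We prove a unique factorization theorem for deep ReLU networks of unlimited width (Theorem 3.1). It holds at every depth, for expanding and contracting architectures, and already for a scalar output.
2. We show that the compositional spaces of [14] with input and bottleneck dimensions at least two are pairwise distinct. They form a strict hierarchy in the largest bottleneck dimension even when depth is unrestricted (Corollary 4.1).
3. We show that deep ridge splines with the correct bottleneck dimensions consistently estimate all hidden representations of a typical target (Corollaries 4.2 and 4.3).

### 1.2. Connections to empirical studies in deep learning

Independently trained networks often have hidden layers that nearly agree after a linear transformation. This has been observed through canonical correlations [16] and by stitching parts of different networks together [1, 9]. Corollary 4.2 gives a setting in which such agreement is forced at every bottleneck, whatever the training algorithm or the number of neurons.

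### 1.3. Related work

Identifiability of deep networks goes back to Fefferman's theorem for sigmoidal networks [4]. For ReLU networks, see [5, 15, 19]. The most general result we know is due to Grillo and Montúfar [6]: every architecture with input and hidden widths at least two has an open set of identifiable parameters. These works concern finitely many neurons. We borrow from them the idea of reading a network from the set where it bends. In our setting that set can be dense, and there need not be any linear regions. Roeder, Metz and Kingma [18] prove linear identifiability of the final representation in softmax models with sufficiently diverse outputs.

The closest infinite-width result we know is due to E and Wojtowytsch [3]: the only $C^1$ diffeomorphisms that preserve Barron space are affine. It concerns a change of variables acting on the whole space. Our theorem concerns a single function, and the competing layers are not assumed to come from a change of variables.

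Other function spaces for deep networks are studied in [10, 11], and notions of rank for nonlinear functions in [7]. Corollary 4.1 is related to Hilbert's thirteenth problem. Kolmogorov [8] factored every continuous function of $d$ variables through dimension $2d+1$ using sums of univariate functions, and Vitushkin showed that smoothness obstructs such representations [22]. Our use of category and metric entropy follows that tradition.

### 1.4. Roadmap

Section 2 sets up the spaces and states two propositions about the curves along which neurons bend. Section 3 proves the main theorem, and Section 4 gives its applications. The auxiliary results are proved in the appendices.

## 2. Preliminaries

For $z\in\mathbb R^k$, write $\hat z=(z,1)$. We write $a\parallel b$ when $a$ is a nonzero multiple of $b$.

### 2.1. Deep ReLU networks and variation spaces

The space $\mathcal R\mathrm{BV}^2(\mathbb R^k)$ consists of the functions of at most linear growth for which
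$$\mathcal R\mathrm{TV}^2(f)=c_k\|\partial_b^2\Lambda^{k-1}\mathcal Rf\|_{\mathcal M}$$
is finite. Here $\mathcal R$ is the Radon transform, $b$ is its offset variable, and $\Lambda^{k-1}$ is the ramp filter. The norm is
$$\|f\|=\mathcal R\mathrm{TV}^2(f)+|f(0)|+\sum_{r=1}^k|f(e_r)-f(0)|,$$
summed over coordinates for vector-valued maps. We use the following facts. The first two are from [14, Section 2 and Appendices A, D], and the third follows from the definition.

**(F1)** We have $\|f(z)-f(z')\|_1\le\|f\|\,\|z-z'\|_1$, and point evaluations are weak$^*$ continuous. Hence closed balls are compact for locally uniform convergence.

**(F2)** On any bounded set,
$$f(z)=\mathbf C\hat z+\int_{\mathbb S^k}|u\cdot\hat z|\,d\mu(u),\qquad |\mathbf C|+\|\mu\|\le C\|f\|,$$
where $C$ depends only on the set and the dimensions. Conversely, any such expression has norm at most $C(|\mathbf C|+\|\mu\|)$. Since $|s|=2\max(s,0)-s$, this is a ReLU layer with a skip connection.

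**(F3)** Schwartz functions belong to $\mathcal R\mathrm{BV}^2$, and Gaussian smoothing does not increase $\mathcal R\mathrm{TV}^2$.

For an *architecture* $\mathbf d=(d_0,\dots,d_L)$, let $\Theta(\mathbf d)$ be the set of tuples $\theta=(f^{(1)},\dots,f^{(L)})$ with $f^{(\ell)}\in\mathcal R\mathrm{BV}^2(\mathbb R^{d_{\ell-1}};\mathbb R^{d_\ell})$. Put
$$F_\ell=f^{(\ell)}\circ\cdots\circ f^{(1)},\qquad f_\theta=F_L.$$
The maps $F_1,\dots,F_{L-1}$ are the *hidden representations*. The functions $f_\theta$ form the space $\mathcal R\mathrm{BV}^2_{\rm deep}(\mathbf d)$.

Let $\Theta_R(\mathbf d)$ consist of the tuples whose layer norms are all at most $R$, with the topology of locally uniform convergence. It is compact and metrizable. A subset is *residual* if it contains a countable intersection of open dense sets. Residual sets are dense by Baire's theorem.

### 2.2. Networks restricted to a triangle

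Fix a triangle $\Delta\subset\mathbb R^{d_0}$ and identify it affinely with $\{x=(t,y):t,y\ge0,\ t+y\le1\}$. Keep only the first output coordinate. On $\Delta$, a network then has $F_0(x)=x$ and dimensions $k_0=2$, $k_i=d_i$ for $0<i<L$, and $k_L=1$.

We compare a *teacher* $\theta$ with a *student* $\tilde\theta$ of depth $\tilde L$. Write $\Phi_j=\tilde F_j|_\Delta$, with values in $\mathbb R^{\tilde k_j}$. By (F2),
$$\Phi_j=\mathbf C_j\hat\Phi_{j-1}+\int|g_u|\,d\mu_j(u),\qquad g_u=u\cdot\hat\Phi_{j-1}.\tag{2.1}$$
Let a bar delete the last column or entry, and take $\operatorname{sgn}0=0$. Define
$$\mathbf D_j(x)=\bar{\mathbf C}_j+\int\operatorname{sgn}(g_u(x))\,d\mu_j(u)\,\bar u^{\mathsf T},\qquad \tilde\beta_j=\mathbf D_{\tilde L}\cdots\mathbf D_{j+1},\qquad \tilde\beta_{\tilde L}=1.$$
The row vector $\tilde\beta_j$ is the student's backpropagated gradient.

For a function $g$ on a vertical segment whose derivative has bounded variation, write
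$$\operatorname{var}(g;W)=|g''|(W),\qquad [g']=g'_+-g'_-,\qquad s_g=|g'_+|+|g'_-|.$$
The derivative of $|g|$ has jumps $\operatorname{sgn}(g)[g']+1_{\{g=0\}}s_g$. Applying this in each layer of (2.1) gives
$$[\partial_y\Phi_{\tilde L}](x)=\sum_{j=1}^{\tilde L}\tilde\beta_j(x)\int 1_{\{g_u(x)=0\}}\,s_{g_u}(x)\,d\mu_j(u).\tag{2.2}$$

**Lemma 2.1.** *If $g$ has at least two zeros in an open interval $I$, then*
$$\sum_{y\in I:\,g(y)=0}s_g(y)\le\operatorname{var}(|g|;I)\le7\operatorname{var}(g;I).$$

*Proof.* Each $s_g(y)$ is an atom of $|g|''$, which gives the first inequality. Put $V=\operatorname{var}(g;I)$. The two zeros force $|g'|\le V$. The Jordan decomposition of $g''$ gives $g=g_1-g_2$, where $g_1,g_2$ are convex with slopes in $[-V,2V]$ and $\operatorname{var}(g_1+g_2;I)=V$. Now use $|g|=2\max(g_1,g_2)-(g_1+g_2)$. ∎

Call a student *nondegenerate* if $u\cdot\hat\Phi_j\ne0$ almost everywhere, for every $u\ne0$ and every $j<\tilde L$.

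**Lemma 2.2.** *On $\Theta_{R'}(\tilde{\mathbf d})$, the quantities $|\mathbf C_j|$, $\|\mu_j\|$, $|\tilde\beta_j|$, $|\Phi_j|$ and $\operatorname{Lip}\Phi_j$ are uniformly bounded. So is $\operatorname{var}\Phi_j$ on vertical segments.*

*Every sequence of students in this set has a subsequence along which $\Phi_j^n\to\Phi_j$ uniformly, the limits satisfy (2.1), and the following hold for almost every $x$.*

1. *The maps $\Phi_j$ are differentiable at $x$, and $\partial_y^\pm\Phi^n_j(x_n)\to\partial_y\Phi_j(x)$ whenever $x_n\to x$.*
2. *If the limit is nondegenerate, then $\tilde\beta^n_j(x_n)\to\tilde\beta_j(x)$ whenever $x_n\to x$, and $D\Phi_{\tilde L}(x)=\tilde\beta_j(x)D\Phi_j(x)$. In that case the $|\mu_j^n|$-mass of the neurons that vanish somewhere within distance $o(1)$ of $x$ also tends to zero.*

The proof is in Appendix A.

### 2.3. Creases and the features that trace them

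Suppose that the teacher's layers are real analytic. Its backpropagated gradients are
$$\beta_\ell(x)=D(f^{(L)}\circ\cdots\circ f^{(\ell+1)})(F_\ell(x)),\qquad\beta_L=1.$$
Let $\Delta^\circ$ be the set of interior points at which every $DF_i$, $i<L$, has rank two and every $\beta_\ell$ is nonzero.

For $0\le i<L$, an *$i$-flag* is a pair $(x,\omega)\in\Delta^\circ\times\mathbb S^{k_i}$ such that
$$\omega\cdot\hat F_i(x)=0,\qquad\omega\cdot\partial_y\hat F_i(x)\ne0.$$
The *crease* $Z_\omega$ is the set of all $x$ for which $(x,\omega)$ is an $i$-flag. It is where a neuron $\omega$ in layer $i+1$ would bend.

The $i$-flags form an analytic manifold. It is covered by countably many *charts* $x(t,\omega)=(t,\gamma(t,\omega))$, each defined near the closure of a product $J\times B$ of an interval and a spherical cap. We take this family to be closed under restriction to caps from a countable base. Implicit differentiation gives
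$$\nabla_\omega\gamma=-\frac{\hat F_i(x)}{\omega\cdot\partial_y\hat F_i(x)}.\tag{2.3}$$
Thus the projections of a flag to $x$ and to $\omega$ are both submersions. We use Fubini's theorem along both.

**Definition 2.3.** An analytic teacher is in *general position* if $\Delta^\circ$ has full measure and the following holds for each $i<L$ and almost every $\omega\in\mathbb S^{k_i}$. No nonzero polynomial of degree at most four in the functions listed below vanishes on a subset of $Z_\omega$ of positive length:

- the coordinates of $F_0,\dots,F_{L-1}$, except the last coordinate of $F_i$;
- the coordinates of $\dot F_j$ for $i<j<L$, where the dot denotes $d/dt$ along the crease;
- the coordinates of $\beta_{i+1}$, if $i+1<L$.

In particular, on every subset of positive length of such a crease:

**(G1)** A homogeneous polynomial of degree at most three that vanishes at the vectors $\hat F_i$ vanishes on $\omega^\perp$. These vectors therefore span $\omega^\perp$.

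**(G2)** For $j<L$ with $j\ne i$, the vectors $\hat F_j$ span $\mathbb R^{k_j+1}$.

**Lemma 2.4.** *If $d_0,\dots,d_{L-1}\ge2$, the teachers in general position with all layer norms less than $R$ are dense in $\Theta_R(\mathbf d)$.*

The proof is in Appendix B. The next definition expresses that a neuron built on features $\Phi$ can follow a piece of a crease.

**Definition 2.5.** A Lipschitz map $\Phi:\Delta\to\mathbb R^e$ *traces* a flag $(x,\omega)$ if it is differentiable at $x$ and, for some $r\ge1$, a set of tuples $(x_1,\dots,x_r)\in Z_\omega^r$ of positive measure has the following property. The vectors $\hat\Phi(x_1),\dots,\hat\Phi(x_r)$ are independent, and their span contains $\hat\Phi(x)$ but not $\partial_y\hat\Phi(x)$.

Let $X_i(\Phi)$ be the set of points $x$ over which $\Phi$ traces a set of $i$-flags of positive measure.

**Proposition 2.6.** *Let the teacher be in general position, and let $\Phi:\Delta\to\mathbb R^e$ be Lipschitz.*

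1. *If $e<k_i$, then $X_i(\Phi)$ is null.*
2. *If $e=k_i$, then up to a null set $X_i(\Phi)$ is a countable union of measurable sets, on each of which $\hat\Phi\parallel A\hat F_i$ for a constant invertible matrix $A$.*
3. *If $\hat\Phi\parallel A\hat F_i$ on a measurable set $E$ for some constant matrix $A$, then $E\cap X_{i'}(\Phi)$ is null for every $i'\ne i$.*

The proof is in Appendix C. The next proposition provides perturbations of the teacher that force students to trace almost all of its creases.

**Proposition 2.7.** *Let $\theta$ be in general position with layer norms less than $R$, and fix $\tilde{\mathbf d}$ and $R'$. There is a sequence $\theta_n\to\theta$ in $\Theta_R(\mathbf d)$ with the following property. Suppose that $\tilde\theta_n\in\Theta_{R'}(\tilde{\mathbf d})$ has the same output as $\theta_n$ on $\Delta$ for all large $n$, and pass to a subsequence as in Lemma 2.2.*

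1. *For each $i<L$, almost every $i$-flag is traced by one of $\Phi_0,\dots,\Phi_{\tilde L-1}$.*
2. *Let $1\le\ell<\min(L,\tilde L)$. Suppose that the limit is nondegenerate, that $X_{\ell-1}(\Phi_j)$ is null for all $j<\tilde L$ other than $\ell-1$, and that each $\Phi^n_{\ell-1}$ is an affine function of $F^n_{\ell-1}$. Then for almost every $\omega\in\mathbb S^{k_{\ell-1}}$ there is a matrix $P_\omega$ such that*
$$\beta_\ell=\tilde\beta_\ell P_\omega\quad\text{almost everywhere on }Z_\omega.$$

The proof is in Appendix D.

## 3. A Unique Factorization Theorem for Deep ReLU Networks

We first order the architectures with given input and output dimensions. Let $m_D(\mathbf d)$ count the indices $0<\ell<L$ with $d_\ell=D$. Write $\tilde{\mathbf d}\prec\mathbf d$ in either of two cases:

- The counts differ, and $m_D(\tilde{\mathbf d})<m_D(\mathbf d)$ at the largest $D$ where they differ.
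- The counts agree, and $\tilde d_\ell<d_\ell$ at the first index where the architectures differ.

This is a total order. Replacing a bottleneck by any number of narrower ones gives a smaller architecture.

**Theorem 3.1.** *Let $L\ge2$, $d_0,\dots,d_{L-1}\ge2$, $d_L\ge1$ and $R>0$. There is a residual set $\mathcal G\subset\Theta_R(\mathbf d)$ with the following property.*

*Let $\theta\in\mathcal G$, and let $\Omega\subset\mathbb R^{d_0}$ be nonempty, open and connected. Suppose that $\tilde{\mathbf d}\preceq\mathbf d$, $\tilde\theta\in\Theta(\tilde{\mathbf d})$, and $f_{\tilde\theta}=f_\theta$ on $\Omega$. Then $\tilde{\mathbf d}=\mathbf d$, and there are invertible affine maps $A_1,\dots,A_{L-1}$ such that*
$$\tilde F_\ell=A_\ell\circ F_\ell\quad\text{on }\Omega,\qquad\ell=1,\dots,L-1.$$

**Remark 3.2.** With $A_0$ and $A_L$ the identity, the conclusion says that $\tilde f^{(\ell)}=A_\ell\circ f^{(\ell)}\circ A_{\ell-1}^{-1}$ at every point that the layer receives. Every choice of invertible affine maps gives a factorization, so this is the strongest possible uniqueness.

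**Remark 3.3.** The theorem fails for some teachers: on a bounded set, a composition of smooth layers is a single layer by (F3). It also fails if $d_\ell=1$ for some $\ell\le L-2$. The subsequent layers then form a univariate map whose derivative has locally bounded variation, and on a bounded interval this is again a single layer. Compare the depth saturation theorem in [10].

*Proof of Theorem 3.1.*

**Step 1: the exceptional sets.** Fix a triangle $\Delta$ with rational vertices. Let $\mathcal U$ be the set of teachers for which no hidden representation maps an edge of $\Delta$ into a hyperplane. This set is open. It is also dense. Shrink the layer norms slightly, choose enough points on each edge, and add small bumps to successive layers to put the images of these points in affine general position.

Fix $\tilde{\mathbf d}\preceq\mathbf d$ and an integer $R'\ge1$. Say that a student *fits* $\theta$ if it lies in $\Theta_{R'}(\tilde{\mathbf d})$ and has the same output on $\Delta$. We define the following subsets of $\mathcal U$.

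If the counts $m_D$ differ, let $\mathcal E$ be the set of teachers that some student fits.

If the counts agree, then $\tilde L=L$. For each $0<\ell<L$ with $\tilde d_\ell\le d_\ell$, let $\mathcal E_\ell$ be the set of teachers fit by a student such that:

- (a) $\Phi_j$ is an affine function of $F_j$ for every $j<\ell$;
- (b) if $\tilde d_\ell=d_\ell$, then $\Phi_\ell$ has uniform distance at least $1/R'$ from all affine functions of $F_\ell$.

These sets are closed in $\mathcal U$. Indeed, students range over a compact set, and on $\mathcal U$ the finite-dimensional spaces of affine functions of $F_j$ vary continuously.

We claim that they are nowhere dense. Suppose that one of them has nonempty interior. By Lemma 2.4, the interior contains a teacher $\theta$ in general position with layer norms less than $R$. It then contains the teachers $\theta_n$ of Proposition 2.7 for all large $n$. Choose students witnessing this, and pass to a limit $(\Phi_j)$ as in Lemma 2.2. In the case of $\mathcal E_\ell$, the limit satisfies (a) and (b).

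**Step 2: matching the layers.** By Proposition 2.7(1), for almost every $x$ and each $i<L$ there is an index $j(i)<\tilde L$ with $x\in X_i(\Phi_{j(i)})$. By Proposition 2.6, $\tilde k_{j(i)}\ge k_i$. If equality holds, then $x\notin X_{i'}(\Phi_{j(i)})$ for all $i'\ne i$.

Fix such an $x$ and argue by downward induction on $D$. Suppose that the teacher and student indices of dimension greater than $D$ are matched bijectively, with equal dimensions. These student indices cannot be used again. So the teacher indices of dimension $D$ map injectively to student indices of dimension $D$. Since $k_0=\tilde k_0$, this gives $m_D(\mathbf d)\le m_D(\tilde{\mathbf d})$, and $\tilde{\mathbf d}\preceq\mathbf d$ forces equality.

All counts therefore agree, which rules out $\mathcal E$. Moreover, at almost every $x$ the map $i\mapsto j(i)$ is a bijection that preserves dimension.

By Proposition 2.6(2), for each $j<L$, almost all of $\Delta$ splits into countably many *pieces* of positive measure. On each piece, $\hat\Phi_j\parallel A\hat F_i$ for some $i$ and some invertible $A$. By (G2) and analyticity, the limit student is nondegenerate.

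Condition (a) and Proposition 2.6(3) show that $j(i)=i$ for $i<\ell$. Hence $X_{\ell-1}(\Phi_j)$ is null for $j\ne\ell-1$. Also, on each piece for $\Phi_\ell$,
$$\Phi_\ell=\phi\circ F_i,\qquad i\ge\ell,\qquad\phi(z)=\frac{Q\hat z}{c\cdot\hat z},\tag{3.1}$$
where $i$, $Q$ and $c$ depend on the piece.

**Step 3: the pieces share one affine map.** Proposition 2.7(2) now applies. The coordinates of $\beta_\ell$ are linearly independent on almost every nonempty crease, so $P_\omega$ is injective. This is impossible if $\tilde d_\ell<d_\ell$. Thus $\tilde d_\ell=d_\ell$ and $P_\omega$ is invertible.

Let $E$ be a piece as in (3.1), and differentiate the common output along a crease. By Lemma 2.2(2), for almost every $\omega$,
$$\beta_\ell\dot F_\ell=\tilde\beta_\ell\dot\Phi_\ell=\beta_\ell P_\omega^{-1}D\phi(F_i)\dot F_i\quad\text{almost everywhere on }Z_\omega\cap E.$$
After multiplication by $(c\cdot\hat F_i)^2$, this is a polynomial relation of degree at most four. If $Z_\omega\cap E$ has positive length, general position makes it an identity in independent variables. Therefore
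$$i=\ell,\qquad D\phi\equiv P_\omega.\tag{3.2}$$

Next, any two pieces $E,E'$ are both met in positive length by $Z_\omega$, for a set of $\omega$ of positive measure. To see this, write $F=F_{\ell-1}$. Choose density points $x\in E$ and $x'\in E'$ in $\Delta^\circ$ such that $F(x')-F(x)$ is a multiple of neither $\partial_yF(x)$ nor $\partial_yF(x')$. Almost every pair qualifies, because $F$ has rank two almost everywhere. There is then an $\omega$ for which both $(x,\omega)$ and $(x',\omega)$ are flags. By (2.3), in charts around these flags the map
$$(t,t',\omega)\mapsto\big(x(t,\omega),x'(t',\omega)\big)$$
is a submersion. The preimage of $E\times E'$ thus has positive measure.

By (3.2), all pieces have the same constant derivative $D\phi=P$. The Lipschitz map $\Phi_\ell-PF_\ell$ has zero derivative almost everywhere, so it is constant. This contradicts (b) and proves the claim.

**Step 4: conclusion.** There are countably many choices of $\Delta$, $\tilde{\mathbf d}$, $R'$ and $\ell$. Let $\mathcal G$ be the residual set obtained by intersecting all the sets $\mathcal U$ and removing all the exceptional sets.

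Let $\theta$ and $\tilde\theta$ be as in the theorem, and take a rational triangle in $\Omega$. Since $\theta$ avoids every $\mathcal E$, the counts agree. Since it avoids every $\mathcal E_\ell$, induction on $\ell$ shows that $\tilde d_\ell=d_\ell$ and that $\Phi_\ell=A_\ell\circ F_\ell$ for an affine map $A_\ell$.

If $A_\ell$ were singular, $\Phi_\ell$ would take values in a hyperplane. By (F2) we could then lower that bottleneck dimension by one, which would put $\theta$ in one of the sets $\mathcal E$.

By the definition of $\mathcal U$, two triangles with a common edge have the same maps $A_\ell$. Any two rational triangles in a ball are joined by a chain of rational triangles with common edges. Continuity and the connectedness of $\Omega$ complete the proof. ∎

## 4. Applications to Deep Network Architectures and Training

The bottleneck dimensions in [14] bound the ranks of the weight matrices. Our first corollary shows that each of these bounds affects the function space.

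**Corollary 4.1.** *Fix $d_0\ge2$ and the output dimension.*

1. *Distinct architectures with bottleneck dimensions at least two give distinct spaces $\mathcal R\mathrm{BV}^2_{\rm deep}(\mathbf d)$.*
2. *For every $k\ge1$, there is a composition of two layers through dimension $k+1$ that does not agree, on any nonempty open set, with any finite composition whose bottleneck dimensions are at most $k$.*

*Proof.* For the first statement, apply Theorem 3.1 to the larger of the two architectures. For the second, every competing architecture precedes the one with a single bottleneck of dimension $k+1$. ∎

From now on, let $\theta\in\mathcal G$, and let $\Omega$ be nonempty, bounded, open and connected.

**Corollary 4.2.** *Suppose that $\theta_N\in\Theta(\mathbf d)$ have bounded layer norms and that $f_{\theta_N}\to f_\theta$ in measure on $\Omega$. Then there are affine maps $A_{\ell,N}$, bounded together with their inverses, such that*
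$$\sup_\Omega|A_{\ell,N}\circ F_{\ell,N}-F_\ell|\to0,\qquad\ell=1,\dots,L-1.$$

*Proof.* Choose $R'$ so that all $\theta_N$ lie in $\Theta_{R'}(\mathbf d)$. The exact factorizations of $f_\theta|_\Omega$ in this ball form a compact set $\mathcal K$, and every limit point of $(\theta_N)$ lies in $\mathcal K$. The maps in Theorem 3.1 depend continuously on the element of $\mathcal K$, because $F_\ell(\Omega)$ lies in no hyperplane. They therefore range over a compact subset of the affine group. Use the inverses of the maps belonging to an element of $\mathcal K$ nearest to $\theta_N$. ∎

**Corollary 4.3.** *Let $X_1,X_2,\dots$ be independent samples from a distribution with support $\overline\Omega$. Let $Y_n=f_\theta(X_n)+\varepsilon_n$, with independent centered Gaussian noise of fixed covariance. Let $\theta_N$ be any solution of*
$$\min_{\tilde\theta\in\Theta(\mathbf d)}\ \frac1N\sum_{n=1}^N|Y_n-f_{\tilde\theta}(X_n)|^2+\lambda_N\sum_{\ell=1}^L\|\tilde f^{(\ell)}\|,$$
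*where $\lambda_N=N^{-a}$ and $0<a<1/((d_0+2)(L+1))$. Then the conclusion of Corollary 4.2 holds almost surely.*

*Proof.* Write $S$ for the sum of the layer norms, and put $g_N=f_{\theta_N}-f_\theta$. Comparison with $\theta$ gives $S(\theta_N)=O(\lambda_N^{-1})$ and
$$\frac1N\sum_n|g_N(X_n)|^2+\lambda_NS(\theta_N)\le\lambda_NS(\theta)+\frac2N\sum_n\varepsilon_n\cdot g_N(X_n).$$
By (F1), the uniform norm and Lipschitz constant of $g_N$ on $\Omega$ are $O(\lambda_N^{-L})$.

The unit ball of bounded Lipschitz functions has a uniform $h$-net of size $\exp(Ch^{-d_0})$. Take $h=N^{-1/(d_0+2)}$. Gaussian tail bounds and the Borel–Cantelli lemma show that the last term is almost surely $O(\lambda_N^{-L}h)=o(\lambda_N)$.

Hence $S(\theta_N)$ is bounded and the empirical error tends to zero. The functions $g_N$ are then bounded and equicontinuous, and each of their uniform limits vanishes on $\overline\Omega$. Corollary 4.2 applies. ∎

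**Remark 4.4.** By the representer theorem of [14], this problem has solutions with at most $Nd_\ell$ neurons in layer $\ell$. Global minimizers of the finite-dimensional path-norm and weight-decay-type problems in [14, Section 4] are solutions once the widths are at least $Nd_\ell$. Corollary 4.3 applies to all of them.

## 5. Conclusion

A typical function in a deep $\mathcal R\mathrm{BV}^2$ space determines its least architecture. Within that architecture it determines all hidden representations up to affine maps, and regularized training recovers them.

Three questions remain. Typicality here is topological, and we do not know whether the theorem holds almost surely for standard random initializations. The proof gives no rate of convergence. Finally, a student with wider bottlenecks can carry unused coordinates, and we do not know whether, at equal depth, it must contain the teacher's representations linearly.

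## Appendix A. Proof of Lemma 2.2

All the bounds except the one on $\operatorname{var}$ follow from (F1) and (F2). Following [21], say that $\psi$ *controls* $\Phi$ if $\psi+u\cdot\hat\Phi$ is convex for all $|u|\le1$. Put $\psi_0=0$ and
$$\psi_j=|\mathbf C_j|\psi_{j-1}+\int(2\psi_{j-1}+|g_u|)\,d|\mu_j|(u).$$
If $\psi_{j-1}$ controls $\Phi_{j-1}$, then $\psi_{j-1}+|g_u|$ is convex, being a maximum of two convex functions. Hence $2\psi_{j-1}+(1+c)|g_u|$ is convex for $|c|\le1$, and so $\psi_j$ controls $\Phi_j$. Every coordinate of $\Phi_j$ is thus a difference of uniformly Lipschitz convex functions. This bounds $\operatorname{var}\Phi_j$.

Pass to a subsequence along which $\mathbf C_j^n$, $\Phi_j^n$ and $\psi_j^n$ converge, and $\mu_j^n\to\mu_j$ and $|\mu_j^n|\to\nu_j$ weakly. If convex functions converge on an open set and the limit is differentiable at $x$, then their subgradients at any $x_n\to x$ converge to its gradient [17, Theorem 24.5]. This proves item 1.

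For a nondegenerate limit, Fubini's theorem gives $\nu_j\{u:g_u(x)=0\}=0$ for almost every $x$. The portmanteau theorem then gives the assertion about masses, and also $\mathbf D^n_j(x_n)\to\mathbf D_j(x)$. Since $|\mu_j|\le\nu_j$, we may differentiate (2.1) at $x$ to get $D\Phi_j=\mathbf D_jD\Phi_{j-1}$. This proves item 2. ∎

## Appendix B. Proof of Lemma 2.4

By (F3), shrinking and Gaussian smoothing approximate any teacher by an analytic one with layer norms less than $R$. Add $p_j(z)e^{-|z|^2}$ to its $j$th layer, where $p_j$ is a polynomial map of a fixed large degree. It suffices to show that almost every choice of coefficients gives general position. This family realizes arbitrary jets of the layers, up to that degree, at any prescribed point for each layer.

Affine layers that preserve the first two coordinates, followed by a coordinate projection, satisfy the conditions defining $\Delta^\circ$. By analyticity, $\Delta^\circ$ has full measure for almost all coefficients.

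Fix $i$, and parametrize flags by $x$ and the linear part $\bar\omega$ of $\omega$. Form the Wronskian, along the crease, of all monomials of degree at most four in the functions of Definition 2.3. After multiplication by a power of $\bar\omega\cdot\partial_yF_i$, it is analytic jointly in $x$, $\bar\omega$ and the coefficients. It depends only on jets of bounded order.

If this function is not identically zero, then for almost all coefficients it is nonzero at almost every flag. That suffices, because a relation on a set of positive length holds on an arc and makes the Wronskian vanish there. We therefore need only one example of analytic germs for which the listed functions are algebraically independent.

Choose curves $c_j(t)\in\mathbb R^{k_j}$ for $j<L$, and a row vector $b(t)$ of length $k_{i+1}$. Let the first coordinate of $c_0$ be $t$, and let the last coordinate of $c_i$ be zero. Let every other coordinate have the form $e^{at}+e^{a't}$, with all exponents positive and jointly independent over $\mathbb Q$. These exponential sums, their first derivatives and $t$ are algebraically independent.

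Each $c_j$ is immersed. We may therefore prescribe $f^{(j)}\circ c_{j-1}=c_j$, and also prescribe $Df^{(j)}$ along $c_{j-1}$, subject only to $Df^{(j)}\dot c_{j-1}=\dot c_j$.

For $j\le i$, let $Df^{(j)}$ send the last basis vector to the last basis vector. Then $c_0$ is a regular zero curve of the last coordinate of $F_i$.

If $i+1<L$, put $h=b\,\dot c_{i+1}>0$ and $c_L=\int h$. Choose analytic row vectors $b_j$ with $b_j\dot c_j=h$, where $b_{i+1}=b$ and $b_L=1$. For $j\ge i+2$, prescribe
$$Df^{(j)}=\dot c_j\,b_{j-1}/h.$$
Then $b_jDf^{(j)}=b_{j-1}$, so $\beta_{i+1}=b$ along the curve.

The Wronskian of this example is nonzero at some point. A translation of the input moves that point into $\Delta$. ∎

## Appendix C. Proof of Proposition 2.6

Write $F=F_i$ and $k=k_i$. Let $\mathcal S$ be a set of traced $i$-flags of positive measure.

**Step 1: a Lipschitz family of neurons.** By countable additivity and Fubini's theorem, we may fix $r$, the charts, and the abscissas of $x_1,\dots,x_r$ in Definition 2.5, while keeping a set of flags of positive measure. On a suitable small cap, the span $\Sigma(\omega)$ of the vectors $\hat\Phi(x_a(\omega))$ depends in a Lipschitz way on $\omega$.

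Project a suitable basis vector onto $\Sigma(\omega)^\perp$. This gives a Lipschitz map $T$ and a set $\mathcal S'\subset\mathcal S$ of positive measure, contained in one chart, on which
$$T(\omega)\cdot\hat\Phi(x)=0,\qquad T(\omega)\cdot\partial_y\hat\Phi(x)\ne0.\tag{C.1}$$

Extend $T$ homogeneously of degree one. Differentiate the first equation in $\omega$, with $t$ fixed, at density points. By (2.3), after removing a null set from $\mathcal S'$,
$$DT(\omega)^{\mathsf T}\hat\Phi(x)\parallel\hat F(x).\tag{C.2}$$
For almost every $\omega$ whose section of $\mathcal S'$ has positive length, the right-hand sides span $\omega^\perp$ by (G1). The vectors $\hat\Phi(x)$ lie in the $e$-dimensional space $T(\omega)^\perp$. Thus $e\ge k$, which proves item 1.

Now assume $e=k$. The range of $DT^{\mathsf T}$ contains $\omega^\perp$, and $\omega\cdot DT^{\mathsf T}T=|T|^2\ne0$ by homogeneity. So $DT$ is invertible, and after removing another null set,
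$$\hat\Phi(x)\parallel DT(\omega)^{-\mathsf T}\hat F(x)\quad\text{on }\mathcal S'.\tag{C.3}$$

**Step 2: $T$ may be taken analytic.** Consider the manifold of configurations $(\omega,x_1,\omega_1,\dots,x_k,\omega_k)$ in which every $(x_a,\omega)$ and every $(x_a,\omega_a)$ is a flag. The configurations with all these flags in $\mathcal S'$ have positive measure. This follows from Fubini's theorem by choosing $\omega$, then the $x_a$, then the $\omega_a$.

For almost every configuration, the vectors $\hat F(x_a)$ are independent by (G1). Also, $Z_{\omega_a}$ is transverse to $Z_\omega$ at $x_a$, because $DF$ has rank two. Near such a configuration, $(\omega,\omega_1,\dots,\omega_k)$ are coordinates and each $x_a$ is an analytic function of them.

Fix $\omega_1,\dots,\omega_k$ so that the admissible $\omega$ have positive measure. For these $\omega$, (C.1) and (C.3) show that the $k$ vectors
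$$DT(\omega_a)^{-\mathsf T}\hat F(x_a(\omega)),\qquad a=1,\dots,k,$$
are independent and orthogonal to $T(\omega)$. So $T(\omega)$ is parallel to their cross product, which is analytic in $\omega$.

Replace $T$ by this analytic map, extended homogeneously, and restrict $\mathcal S'$ to these $\omega$. Then (C.1) still holds on a set of positive measure, and hence so do (C.2) and (C.3).

**Step 3: $T$ is projective.** For almost every $(x,\omega)\in\mathcal S'$, the point $\omega$ is a density point of the section over $x$. Put $z=\hat F(x)$. The analytic function $T(\cdot)\cdot\hat\Phi(x)$ then vanishes near $\omega$ in $z^\perp$. Differentiating twice and using (C.3) gives
$$z\cdot q_\omega(h)=0\quad\text{for all }h\perp z,\qquad q_\omega(h):=DT(\omega)^{-1}D^2T(\omega)[h,h].$$

The vectors $h\perp z$ are exactly the vectors $Sz$ with $S$ antisymmetric. For each $S$, the expression $z\cdot q_\omega(Sz)$ is a homogeneous cubic in $z$. By (G1), the displayed identity holds for every $z\in\omega^\perp$. Therefore $q_\omega(h)\in\operatorname{span}(\omega,h)$ for all $h$, and so
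$$T\wedge DT\,h\wedge D^2T[h,h]=0.$$
This holds for a set of $\omega$ of positive measure, and hence throughout the cap by analyticity.

Take a smaller cap on which $DT$ is invertible and over which $\mathcal S'$ still has positive measure. Each curve $s\mapsto T(\omega+sh)$ stays in a fixed two-dimensional subspace. Thus $T$ induces a local diffeomorphism of $\mathbb{RP}^k$ that sends segments into lines.

For $k\ge2$, such a map is locally a projective transformation. This is the local fundamental theorem of projective geometry; see [20]. So $T(\omega)\parallel A_0\omega$ for an invertible matrix $A_0$.

For almost every remaining flag, (C.1) now makes $A_0^{\mathsf T}\hat\Phi(x)$ orthogonal to a set of directions in $\hat F(x)^\perp$ of positive measure. Hence $\hat\Phi(x)\parallel A_0^{-\mathsf T}\hat F(x)$.

Every subset of $X_i(\Phi)$ of positive measure therefore contains a set of positive measure with the required property. Exhaustion proves item 2.

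**Step 4: proof of item 3.** Suppose that $E\cap X_{i'}(\Phi)$ has positive measure. Apply Step 1 to the traced $i'$-flags over density points of $E$. For some $\omega$ satisfying (G2), equation (C.1) gives $T(\omega)\cdot A\hat F_i=0$ on a subset of $Z_\omega$ of positive length. Thus $A^{\mathsf T}T(\omega)=0$.

It follows that $T(\omega)\cdot\hat\Phi$ vanishes on all of $E$. Its derivative then vanishes at every density point of $E$ where it exists. This contradicts the second part of (C.1). ∎

## Appendix D. Proof of Proposition 2.7

We add many small creases to the teacher at random positions. An entropy bound shows that, apart from a small fraction of these creases, one student neuron can meet only boundedly many of them at an appreciable slope. A student could also use oscillating features of very small slope. To exclude this, we arrange the creases in nested clusters, with one level for each student layer.

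### D.1. The perturbation

Fix $i<L$, put $k=k_i$, and give $\mathbb S^k$ its uniform probability measure.

A *track* is a finite list of charts over a common cap $B$. Let $\mathcal J$ be the disjoint union of their intervals. A *test* is a track together with *sites* $t_1,\dots,t_m\in\mathcal J$. Write $x_a(\omega)=(t_a,\gamma_a(\omega))$ for the corresponding points of $Z_\omega$. Fix a probability measure on tests that is equivalent to Lebesgue measure on each of the countably many sets $\mathcal J^m$.

Put $q=\sum_{j<\tilde L}(\tilde k_j+1)$. Let $\mathcal C$ be the class of curves $[0,1]\to\mathbb R^q$ whose uniform norm, Lipschitz constant and $\operatorname{var}$ are at most $K$. Choose $K$, by Lemma 2.2, so that $\mathcal C$ contains every student's map $(\hat\Phi_0,\dots,\hat\Phi_{\tilde L-1})$ on every vertical segment, extended by constants.

Bounded Lipschitz convex functions on an interval have uniform $\tau$-nets of size $\exp(C\tau^{-1/2})$ [2]. Taking differences gives the same bound for $\mathcal C$.

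**Lemma D.1.** *Fix a test and $\sigma,H>0$. Let $\omega_1,\dots,\omega_M\in\mathbb S^k$ be independent with densities at most $H$, and put $\tau=M^{-3/2}$.*

*Given $\Psi_1,\dots,\Psi_m\in\mathcal C$, say that a unit vector $u$ hits the index $\alpha$ if $\omega_\alpha\in B$ and, for some $a$, the function $g=u\cdot\Psi_a$ has a zero $y$ with*
$$|y-\gamma_a(\omega_\alpha)|<\tau,\qquad s_g(y)\ge\sigma.$$

*With probability tending to one as $M\to\infty$, the following holds for every choice of $\Psi_1,\dots,\Psi_m$. One can discard at most $\sigma M$ indices so that every $u$ hits fewer than $3q$ of the rest.*

*Proof.* By (2.3), the probability that $\omega_\alpha\in B$ and $\gamma_a(\omega_\alpha)\in S$ is at most $C|S|$, for any measurable $S\subset\mathbb R$.

Fix a small $h>0$. The points $y$ with $\operatorname{var}(\Psi_a;[y-h,y+h])>\sigma/4$ are covered by at most $4K/\sigma$ intervals of length $4h$. By the law of large numbers on a finite grid, with probability tending to one, every interval of that length contains at most $ChM$ of the points $\gamma_a(\omega_\alpha)$. Choose $h$ so small that discarding all the indices concerned removes at most $\sigma M/2$ of them. Constants may now depend on $h$.

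Suppose that $u$ hits a remaining index at site $a$, and put $y=\gamma_a(\omega_\alpha)$. For large $M$, the function $g=u\cdot\Psi_a$ is monotone on $[y-h,y+h]$, with $|g'|\ge\sigma/4$. Replace $u$ and $\Psi_a$ by nearest elements of fixed $\tau$-nets, and call the resulting function $g^*$. Then $y$ lies in
$$S(g^*)=\Big\{y:\ |g^*(y)|\le C\tau,\ \ |g^*(y')|\ge\tfrac\sigma4|y'-y|-C\tau\ \text{ whenever }|y'-y|\le h\Big\}.$$
Two points of this set within distance $h$ of each other are within distance $O(\tau)$. So $|S(g^*)|=O(\tau)$.

Put $Q=\lceil M^{4/5}\rceil$. Suppose that there are $Q$ disjoint groups of $3q$ remaining indices, each group hit by a single vector. Take a union bound over the net of curves, the net of vectors, and the groups. By independence, the probability of this event is at most
$$e^{CM^{3/4}}\big(C\tau^{-(q-1)}(M\tau)^{3q}\big)^Q=e^{CM^{3/4}}\big(CM^{-3/2}\big)^Q\longrightarrow0.$$
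Outside this event, a maximal disjoint family of such groups contains at most $3qQ=o(M)$ indices. Discard these as well. ∎

For each $n$, we build a tree with levels $0,\dots,\tilde L$. Level $0$ is a partition of $\mathbb S^k$ into $M_0$ cells of equal measure and diameter at most $1/n$. Each node of level $j-1$ has $N_j\ge2$ children. Put
$$M_j=M_{j-1}N_j,\qquad\tau_j=M_j^{-3/2},\qquad\sigma_j=\frac1{nM_{j-1}}.$$
The children of a cell are independent uniform points in it. For $j\ge2$, the nodes of level $j$ are independent uniform points in the caps of radius $\tau_{j-1}^2$ around their parents.

Construct the levels in order. Once the earlier levels are fixed, the densities at level $j$ are bounded independently of $N_j$. By dominated convergence and Fubini's theorem, we can choose $N_j$ and a realization of level $j$ for which the conclusion of Lemma D.1 holds, with $\sigma=\sigma_j$, outside a set of tests of measure $2^{-n}$.

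Write $M=M_{\tilde L}$ for the number of leaves $\omega_\alpha$. We may assume that they are pairwise nonparallel and satisfy (G1) and (G2). Take $N_{\tilde L}$ divisible by $k_{i+1}$. Assign to each leaf a basis vector $\xi_\alpha\in\mathbb R^{k_{i+1}}$, using all basis vectors equally often among siblings.

Define $\theta_n$ by adding to layer $i+1$, for every $i<L$, the map
$$z\mapsto\frac\eta M\sum_\alpha\big(|\omega_\alpha\cdot\hat z|-|\omega_\alpha\cdot\hat z-\delta|\big)\xi_\alpha.\tag{D.1}$$
For $i=0$, extend this map from the plane of $\Delta$ by a fixed affine projection. The map has norm $O(\eta)$ and uniform norm at most $\eta\delta$. A fixed small $\eta>0$ and any $0<\delta\le1/n$ therefore give $\theta_n\to\theta$ in $\Theta_R(\mathbf d)$.

Each summand in (D.1) is locally constant outside the slab $0\le\omega_\alpha\cdot\hat z\le\delta$. For almost every test, (G1) and (G2) show that no other leaf, in any of the trees, vanishes at the unperturbed point $x_a(\omega_\alpha)$.

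For small $\delta$, the intermediate value theorem then gives a point $x^a_\alpha$ on the same vertical line, within distance $\tau_{\tilde L}$ of $x_a(\omega_\alpha)$, at which $\omega_\alpha\cdot\hat F^n_i=0$. Near that point all other summands are constant. Thus
$$[\partial_yF_L^n](x^a_\alpha)=\frac{2\eta}M\,\big|\omega_\alpha\cdot\partial_y\hat F^n_i(x^a_\alpha)\big|\ \beta^n_{i+1}(x^a_\alpha)\,\xi_\alpha,\tag{D.2}$$
where $\partial_yF_i^n$ and $\beta_{i+1}^n$ differ from their unperturbed values by $O(\delta)$. For fixed $a$, the points $x_\alpha^a$ are distinct.

Choose $\delta$ so that these statements hold for all leaves in $B$, outside a set of tests of measure $2^{-n}$. By the Borel–Cantelli lemma, almost every test has all the above properties for large $n$. This construction does not depend on the students.

### D.2. Proof of item 1

Fix such a test and a point $\omega\in B$, and abbreviate $x_a=x_a(\omega)$. We exclude null sets of pairs (test, $\omega$) as needed. Constants may depend on the track, but not on $m$, the sites, $\omega$ or $n$. Terms $o(1)$ refer to $n\to\infty$ with the test and $\omega$ fixed.

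At every level, apply Lemma D.1 to the curves of the $n$th student. Call a node *kept* if neither it nor an ancestor is discarded. At most $N_j/n$ nodes are discarded at level $j$, so each cell loses at most a fraction $\tilde L/n$ of its leaves.

Consider the cell containing $\omega$. Let $W_j^a$ be the union of the open intervals of radius $\tau_j$ about $\gamma_a(\omega_\alpha)$, over the kept descendants $\alpha$ of this cell at level $j$. Let $W_0^a\supset W_1^a$ be an interval of length $o(1)$ about $\gamma_a(\omega)$. For large $n$ these sets are nested, and $W_j^a$ has at most $M_j/M_0$ components.

For a student neuron $u$, let $h_j(u)$ be the number of these level-$j$ descendants that it hits. Let $s_a(u)$ be the supremum of $s_{g_u}$ over the zeros of $g_u$ in $W_0^a$, or zero if there are none. Define
$$\Pi_n(\omega)=M_0\sum_{j,j'=1}^{\tilde L}\int h_j(u)\,d|\mu^n_{j'}|(u).$$
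Each neuron hits fewer than $3q$ kept nodes per level, over all cells together. Therefore
$$\int_B\Pi_n(\omega)\,d\omega\le C.\tag{D.3}$$

**Variation on the nested sets.** Put $v^a_j=M_0\operatorname{var}(\Phi_j^n;W^a_j)$, so that $v^a_0=0$. Classify the zeros of $g_u$ in $W^a_j$ as follows.

- (i) The zero shares its component of $W^a_{j-1}$ with another zero. Lemma 2.1 bounds the variation of $|g_u|$ on all such components by $7\operatorname{var}(g_u;W^a_{j-1})$.
- (ii) The zero is alone in its component, and $s_{g_u}<\sigma_j$. Such zeros contribute at most $\sigma_jM_{j-1}/M_0=1/(nM_0)$ in total.
- (iii) The zero is alone in its component, and $s_{g_u}\ge\sigma_j$. Distinct zeros of this type give hits on distinct nodes, so they contribute at most $h_j(u)s_a(u)$.

Away from the zeros, $|g_u|$ and $g_u$ have the same variation. Hence (2.1) gives
$$v^a_j\le Cv^a_{j-1}+\frac Cn+M_0\int h_j(u)s_a(u)\,d|\mu_j^n|(u).\tag{D.4}$$
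In particular, $v_j^a\le C(1+\Pi_n)$.

**Sites that are not traced.** Let $I$ be any set of sites whose flags $(x_a,\omega)$ are not traced by $\Phi_{j-1}$. We claim that, over the neurons $u$ of layer $j$,
$$\limsup_{n\to\infty}\ \sup_u\sum_{a\in I}s_a(u)\le2Kq.\tag{D.5}$$

Take a subsequence with $u_n\to u$ along which every $s_a(u_n)$ converges. Let $I'\subset I$ be the set of sites with positive limit. By Lemma 2.2(1),
$$u\cdot\hat\Phi_{j-1}(x_a)=0\ne u\cdot\partial_y\hat\Phi_{j-1}(x_a),\qquad a\in I'.$$
Suppose that one of the vectors $\hat\Phi_{j-1}(x_a)$, $a\in I'$, lies in the span of an independent family of the others. That span is orthogonal to $u$, so it does not contain $\partial_y\hat\Phi_{j-1}(x_a)$. For an untraced flag, Definition 2.5 says that such tuples form a null set, and we exclude them. The vectors are therefore independent, so $|I'|\le q$. Since $s_a\le2K$, the claim follows.

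**Conclusion.** Summing the absolute values of (D.2) over the kept leaves of the cell gives $v^a_{\tilde L}\ge c-o(1)$, with $c>0$. Let $I$ be the set of sites traced by none of $\Phi_0,\dots,\Phi_{\tilde L-1}$. Iterate (D.4), sum over $a\in I$, and use (D.5). This yields
$$|I|\le C\liminf_n\Pi_n(\omega).$$

By Fatou's lemma and (D.3), $\int_B|I|\,d\omega\le C$. Averaging over $t_1,\dots,t_m$ shows that the untraced flags of the track have measure at most $C/m$. Let $m\to\infty$. ∎

### D.3. Proof of item 2

Take $i=\ell-1$. By hypothesis, every student neuron in layer $\ell$ has the form $g_u=\omega'\cdot\hat F_i^n$. Call it *aligned* with a leaf $\alpha$ if $\omega'=\kappa(u)\omega_\alpha$ for a scalar $\kappa(u)$, and put
$$\zeta_\alpha=\int_{\{u\text{ aligned with }\alpha\}}|\kappa(u)|\,d\mu_\ell^n(u).$$
The coordinates of $\hat F_i$ are independent on $\Delta$, so $\kappa$ is uniformly bounded for large $n$. A neuron with $\kappa\ne0$ is aligned with at most one leaf. Thus $\sum_\alpha|\zeta_\alpha|\le C$. Add to $\Pi_n(\omega)$ the quantity $M_0\sum_\alpha|\zeta_\alpha|$, summed over the leaves of the cell containing $\omega$. Then (D.3) remains true.

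Compare (D.2) with (2.2) at $x_\alpha^a$. The aligned neurons carry the same factor $2|\omega_\alpha\cdot\partial_y\hat F_i^n|$ as the teacher, and this factor is bounded below. Hence
$$\Big|\frac\eta M\beta_\ell^n(x^a_\alpha)\xi_\alpha-\tilde\beta^n_\ell(x^a_\alpha)\zeta_\alpha\Big|\le C\rho^a_\alpha,\tag{D.6}$$
where
$$\rho^a_\alpha=\sum_j\int1_{\{g_u(x^a_\alpha)=0\}}\,s_{g_u}(x^a_\alpha)\,d|\mu^n_j|(u),$$
with the neurons of layer $\ell$ that are aligned with $\alpha$ omitted.

We claim that, with $\alpha$ ranging over the kept leaves of the cell,
$$M_0\sum_{a=1}^m\sum_\alpha\rho^a_\alpha\le C\Pi_n+o(1)(1+\Pi_n).\tag{D.7}$$
For neurons of every layer $j$, classify the zeros as before, now using $W^a_{\tilde L}\subset W^a_{\tilde L-1}$.

For type (i), Lemma 2.1 bounds the contribution of one neuron at one site by $7v^a_{j-1}/M_0$. The neurons with any zero in $W^a_0$ have mass $o(1)$, by Lemma 2.2(2). These terms contribute $o(1)(1+\Pi_n)$ to (D.7).

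Type (ii) contributes $O(m/n)$.

For type (iii) with $j\ne\ell$, no site is traced by $\Phi_{j-1}$. So (D.5) bounds the contribution by $(C+o(1))\Pi_n$.

For type (iii) with $j=\ell$, (G1) lets us assume that any $k$ of the vectors $\hat F_i(x_a)$ are independent. For large $n$, any $k$ of the vectors $\hat F_i^n(x^a_\alpha)$ then span $\omega_\alpha^\perp$. A neuron that is not aligned with $\alpha$ therefore vanishes at fewer than $k$ of the points $x^a_\alpha$. It contributes at most $2Kk\,h_{\tilde L}(u)$ over all sites and leaves. This proves (D.7).

Let $P_n$ be the matrix whose $r$th column is
$$\frac{k_\ell M_0}\eta\sum_{\alpha:\ \xi_\alpha=e_r}\zeta_\alpha,$$
again summed over the kept leaves of the cell. Each such sum has $(1-o(1))M/(k_\ell M_0)$ terms. Uniformly in $\alpha$, we have $\beta_\ell^n(x_\alpha^a)\to\beta_\ell(x_a)$ and, by Lemma 2.2(2), $\tilde\beta_\ell^n(x_\alpha^a)\to\tilde\beta_\ell(x_a)$. Summing (D.6) and testing with $P=P_n$ gives
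$$\Gamma_m:=\inf_P\Big(|P|+\sum_{a=1}^m|\beta_\ell(x_a)-\tilde\beta_\ell(x_a)P|\Big)\le C\liminf_n\Pi_n(\omega).$$
Thus $\int_B\Gamma_m\,d\omega\le C$ for almost every test, with $C$ independent of $m$.

Now draw an infinite sequence of independent uniform sites. The quantities $\Gamma_m$ increase with $m$. By monotone convergence, $\sup_m\Gamma_m<\infty$ almost surely for almost every $\omega$. Compactness then gives a matrix $P$ with
$$\sum_{a=1}^\infty|\beta_\ell(x_a)-\tilde\beta_\ell(x_a)P|<\infty.$$
The strong law of large numbers applies to these summands simultaneously for all rational matrices. Since $\tilde\beta_\ell$ is bounded, it applies to all matrices. Therefore $\beta_\ell=\tilde\beta_\ell P$ almost everywhere on the part of $Z_\omega$ covered by the track.

Finally, exhaust $Z_\omega$ by an increasing sequence of tracks. The admissible matrices form a decreasing sequence of nonempty finite-dimensional affine spaces. This sequence stabilizes, which gives $P_\omega$. ∎
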